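\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On Analytic Terminal Embeddings with Sharp Derivative Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X\subseteq\R^d$ be any set, and let $\omega$ be the Gaussian width of its unit secants. We construct a terminal embedding $f$ of $X$, with distortion $\eps$ and embedding dimension $\mathcal O(\eps^{-2}\omega^2)$, that is real analytic off $\overline X$ and whose $k$-th derivative at $u$ has norm at most $C\big(Ck\omega/(\eps\dist(u,X))\big)^{k-1}$ for every $k\ge1$. The constant $C$ is universal, and $f$ is $C$-Lipschitz on all of $\R^d$. We also show that, among Lipschitz terminal embeddings of comparable dimension, this bound is optimal for each fixed $k$ up to a constant factor, already for finite sets. Brugiapaglia, Chiclana, Hoheisel and Iwen obtained, in the same dimension, local H\"older exponent $\frac12$ almost everywhere for finite sets, and exponent $\frac14$ near sets of positive reach.
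\end{abstract}

\section{Introduction}

The Johnson--Lindenstrauss lemma \cite{JL} provides a linear map into dimension $\mathcal O(\eps^{-2}\log n)$ that changes the distances among $n$ given points by a factor of at most $1\pm\eps$. Elkin, Filtser and Neiman \cite{EFN} asked that distances from arbitrary points to the given set be preserved as well. A map $f\colon\R^d\to\R^m$ is a \emph{terminal embedding of $X\subseteq \R^d$ with distortion $\eps$} if
\begin{equation}\label{eq:terminal}
(1-\eps)\|u-x\|\le\|f(u)-f(x)\|\le(1+\eps)\|u-x\|\qquad\forall\,x\in X\quad\forall\,u\in\R^d .
\end{equation}
Such maps exist with $m=\mathcal O(\eps^{-2}\log n)$ when $|X|=n$ \cite{NN}. For $\eps>\min\{n,d\}^{-0.49}$ this dimension is needed in the worst case even if $u$ is restricted to $X$ \cite{LN}. For a general set with at least two points one can take $m=\mathcal O(\eps^{-2}\omega(S_X)^2)$ \cite{CIR}, where
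\[
S_X=\overline{\Big\{\tfrac{x-x'}{\|x-x'\|}: x\ne x'\in X\Big\}},\qquad \omega(S_X)=\E\max_{w\in S_X}\ip{\xi}{w},
\]
and $\xi$ is a standard Gaussian vector in $\R^d$.

Condition \eqref{eq:terminal} does not ask for continuity outside $\overline X$. The question of how regular a terminal embedding can be was taken up by Brugiapaglia, Chiclana, Hoheisel and Iwen \cite{BCHI}. Without increasing the order of the dimension, they obtained embeddings that are locally $\frac12$-H\"older almost everywhere when $X$ is finite, and locally $\frac14$-H\"older within the reach of $X$ when that reach is positive. In this paper we determine the best possible worst-case bound on the derivatives of each order.

\subsection{Motivation for higher regularity}

Stability and interpolation are among the reasons given in \cite{BCHI} for studying regularity. Both lead to quantitative questions about derivatives.
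\begin{itemize}
\item \textbf{Linearization.} A first-order method that works through $f$ needs $Df$ to exist, and its step size is limited by the scale on which $Df$ varies.
\item \textbf{Interpolation of high order.} If $f$ has a bounded holomorphic extension to a complex ball, its Taylor polynomials converge geometrically on the ball of half the radius.
\item \textbf{Independence of the ambient dimension.} Gaussian mollification of a Lipschitz map on $\R^d$, with error $\eps$, gives a bound of order $\sqrt d/\eps$ on the second derivative. In dimension reduction one wants bounds in which $d$ does not appear.
\end{itemize}

\subsection{Contributions}

We write $\|D^kf(u)\|$ for the norm of the $k$-th derivative as a multilinear map between Euclidean spaces. Our first result makes no assumption on the geometry of $X$.

\begin{theorem}[Upper bound]\label{thm:upper}
There are universal constants $C,c>0$ with the following property. Let $X\subseteq\R^d$ have at least two points, let $\omega=\omega(S_X)$, and let $\eps\in(0,1)$. Then there are $m\le C\eps^{-2}\omega^2$ and a terminal embedding $f\colon\R^d\to\R^{m+1}$ of $X$ with distortion $\eps$ such that:
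\begin{enumerate}
\item[(i)] $f$ is $C$-Lipschitz on $\R^d$;
\item[(ii)] $f$ is real analytic on $\R^d\setminus\overline X$, and
\[
\|D^kf(u)\|\le C\left(\frac{Ck\,\omega}{\eps\dist(u,X)}\right)^{k-1}\qquad\forall\,k\ge1\quad\forall\,u\notin\overline X;
\]
\item[(iii)] the restriction of $f$ to $\R^d\setminus\overline X$ extends holomorphically, with $\|Df\|\le C$, to
\[
\{u+iv:\ u,v\in\R^d,\ \|v\|<c\,\eps\dist(u,X)/\omega\}\subseteq\C^d .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The domain of analyticity cannot be enlarged. Inequality \eqref{eq:terminal} passes from $X$ to $\overline X$ by taking limits. If the target has dimension less than $d$ and $Df(x)$ exists at some $x\in\overline X$, then $Df(x)$ has a nonzero kernel, and the lower bound in \eqref{eq:terminal} fails along it.
\end{remark}

An $n$-point set has $\omega(S_X)\le2\sqrt{\log n}$. For such a set, Theorem \ref{thm:upper} says that $Df$ varies on a scale no finer than $\eps/\sqrt{\log n}$ times the distance to $X$. Our second result shows that variation on this scale cannot be avoided.

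\begin{theorem}[Lower bound]\label{thm:lower}
Let $A,L\ge1$, let $n$ be large enough in terms of $A$ and $L$, and let $n^{-1/4}\le\eps\le\frac1{16}$. There are $d$ and a set $X\subseteq\R^d$ of at most $n$ points with the following property. Let $f\colon\R^d\to\R^m$, with $m\le A\eps^{-2}\log n$, be any $L$-Lipschitz terminal embedding of $X$ with distortion $\eps$ that is $C^1$ off $X$.
\begin{enumerate}
\item[(i)] There are $u,u'\notin X$ with $\dist(u,X)\ge1$ such that, for a universal constant $C$,
\[
\|u-u'\|\le C\sqrt{\log(2AL)}\,\frac{\eps}{\sqrt{\log n}}\qquad\text{and}\qquad\|Df(u)-Df(u')\|\ge\frac16 .
\]
\item[(ii)] If $f$ is $C^k$ off $X$ for some $k\ge2$, and $n$ is large enough in terms of $A,L,k$, then
\[
\sup_{u\notin X}\ \dist(u,X)^{k-1}\|D^kf(u)\|\ge c(A,L,k)\left(\frac{\sqrt{\log n}}{\eps}\right)^{k-1},
\]
where $c(A,L,k)>0$ depends only on $A,L,k$.
\end{enumerate}
\end{theorem}

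Thus, for each fixed $k$, the dependence on $\omega$ and $\eps$ in Theorem \ref{thm:upper}(ii) is optimal up to a constant factor. By Cauchy's estimate, so is the width of the complex neighborhood in Theorem \ref{thm:upper}(iii). Theorem \ref{thm:lower}(i) also shows that a larger dimension or Lipschitz constant helps only logarithmically.

\begin{remark}
We do not claim that the dependence on $k$ is optimal. We have not tried to make the Lipschitz constant small, and our proof does not give $1+\mathcal O(\eps)$. We make no claim about the time needed to evaluate $f$.
\end{remark}

As an application, let $\mathcal M\subseteq\R^d$ be a compact smooth submanifold without boundary, of dimension $j\ge2$, reach $\tau$ and volume $V$. Put $\alpha=(41/\tau)^jV/V_j$, where $V_j$ is the volume of the unit ball of $\R^j$, and put $\Delta=\log(\alpha^2+3^j\alpha)+4j$. By \cite[Theorem 4.5]{IST}, $\omega(S_{\mathcal M})^2\le128\Delta$. Theorem \ref{thm:upper} therefore gives the following.

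\begin{corollary}
For $\eps\in(0,1)$, the manifold $\mathcal M$ has a $C$-Lipschitz terminal embedding $f$ with distortion $\eps$ into dimension $\mathcal O(\eps^{-2}\Delta)$ that is real analytic on $\R^d\setminus\mathcal M$, including the points with several nearest neighbors in $\mathcal M$. It satisfies $\|D^kf(u)\|\le C\big(Ck\sqrt\Delta/(\eps\dist(u,\mathcal M))\big)^{k-1}$ there.
\end{corollary}

\subsection{Previous work}

A matrix $\Pi\in\R^{m\times d}$ provides \emph{$\delta$-convex hull distortion} for $S_X$ if $\big|\|\Pi w\|-\|w\|\big|<\delta$ for all $w\in\operatorname{conv}(S_X)$. This notion is due to Narayanan and Nelson \cite{NN}. The only result on embeddings that we use is the following consequence of the matrix deviation inequality \cite[Theorem 9.1.1]{Ver}.

\begin{lemma}[{\cite[Corollary 3.2]{CIR}}]\label{lem:Pi}
If $X\subseteq\R^d$ has at least two points and $\delta\in(0,1)$, then some $\Pi\in\R^{m\times d}$ with $m\le C\delta^{-2}\omega(S_X)^2$ provides $\delta$-convex hull distortion for $S_X$. Here $C$ is universal.
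\end{lemma}

The construction introduced by Mahabadi, Makarychev, Makarychev and Razenshteyn \cite{MMMR}, and refined in \cite{NN,CIR}, has the form
\begin{equation}\label{eq:old}
f(u)=\Big(\Pi u_{NN}+u',\ \sqrt{\|u-u_{NN}\|^2-\|u'\|^2}\Big).
\end{equation}
Here $u_{NN}$ is a nearest point of $\overline X$, and $u'$ is chosen so that $\ip{u'}{\Pi w}\approx\ip{u-u_{NN}}{w}$ for the relevant secants $w$. In \cite{BCHI}, $u'$ is the admissible vector of least norm. Regularity is then lost in three places: $u_{NN}$ jumps, $u'$ solves a problem with moving constraints, and the square root halves the H\"older exponent.

Other related work has different aims. The embeddings of \cite{CN} are designed for fast evaluation. Those of \cite{MRSS} are piecewise linear along a query curve, but depend on that curve. Globally Lipschitz terminal embeddings of metric spaces into $\ell_2$ are used in \cite{CMMV} to bound the Euclidean distortion of unions.

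We keep the shape of \eqref{eq:old} and replace each ingredient, using several known ideas. Convex envelopes of functions perturbed by a quadratic give explicit Lipschitz extensions in the work of Azagra, Le Gruyer and Mudarra \cite{ALM}; see also \cite{LL}. Randomized smoothing is standard in optimization \cite{DBW}, and Diakonikolas and Guzm\'an \cite{DG} bound its error by a mean width. Our scale function is an analytic version of the regularized distance of \cite[Chapter VI]{Stein}. The square root is handled with Glaeser's inequality \cite{Gla}, and the lower bound uses Enflo's inequality on the cube \cite{Enf}.

\subsection{Roadmap}

Section \ref{sec:opt} introduces two optimization problems whose solutions are Lipschitz substitutes for $u_{NN}$ and $u'$. Section \ref{sec:upper} smooths these solutions and proves Theorem \ref{thm:upper}. Section \ref{sec:lower}, which is independent of the other two, proves Theorem \ref{thm:lower}.

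\section{Constructing Lipschitz ingredients via optimization}\label{sec:opt}

Passing to the closure does not change $S_X$, so we assume that $X$ is closed. We fix $\delta\in(0,1)$ and a matrix $\Pi$ as in Lemma \ref{lem:Pi}. Let $K=\operatorname{conv}(S_X)$, a compact symmetric convex set, and let $\V$ be its span. Write $\|\cdot\|_K$ for the norm on $\V$ with unit ball $K$, extended by $+\infty$ off $\V$, and put
\[
\|y\|_*=\max_{w\in K}\ip yw,\qquad N(w)=\delta\|w\|_K .
\]
For $w\in\V$, $y\in\R^d$ and $x,x'\in X$ we have
\[
\|w\|\le\|w\|_K,\qquad\|y\|_*\le\|y\|,\qquad|\ip yw|\le\|y\|_*\|w\|_K,\qquad\|x-x'\|_K=\|x-x'\|,
\]
and the hypothesis on $\Pi$ gives
\begin{equation}\label{eq:hull}
\big|\|\Pi w\|-\|w\|\big|\le N(w),\qquad\|\Pi w\|\le2\|w\|_K .
\end{equation}

Both optimization problems are covered by the following standard fact.

\begin{lemma}\label{lem:strong}
Let $Q$ be a positive definite quadratic form on a subspace of $\R^d$, and let $J$ be a function on that subspace such that $J-Q$ is proper, lower semicontinuous and convex. For each $u\in\R^d$, the function $J(\lambda)-2\ip u\lambda$ has a unique minimizer $\lambda(u)$, and
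\[
Q\big(\lambda(u)-\lambda(u')\big)\le\|u-u'\|\,\|\lambda(u)-\lambda(u')\| .
\]
\end{lemma}

\begin{proof}
Strong convexity gives existence and uniqueness. With $\lambda=\lambda(u)$ and $\lambda'=\lambda(u')$, it also gives $J(\lambda')-2\ip u{\lambda'}\ge J(\lambda)-2\ip u\lambda+Q(\lambda'-\lambda)$. Add the same inequality with the roles exchanged and apply Cauchy--Schwarz.
\end{proof}

\subsection{The base point}

Let $Tw=(w,\Pi w)$, so that $\|Tw\|^2\le5\|w\|_K^2$. The next map replaces $u\mapsto u_{NN}$.

\begin{lemma}\label{lem:b0}
There is $b_0\colon\R^d\to\R^d$ such that $Tb_0$ is $10$-Lipschitz and
\[
\|b_0(u)-x\|_K\le4\|u-x\|_*\qquad\forall\,u\in\R^d\quad\forall\,x\in X .
\]
\end{lemma}

\begin{proof}
Let $\phi(b)=\|b\|^2-\frac1{10}\|Tb\|^2$. For $x\in X$, the function $\ell_x(b)=\phi(b)-\phi(b-x)$ is affine, and
\[
\phi(x')=\ell_x(x')+\phi(x'-x)\ge\ell_x(x')+\tfrac12\|x'-x\|_K^2\qquad\forall\,x'\in X .
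\]
Let $\psi$ be the largest lower semicontinuous convex function on $\R^d$ with $\psi\le\phi$ on $X$. Then $\psi\ge\ell_x+\frac12\|\cdot-x\|_K^2$. Hence $J=\psi+\frac1{10}\|T\cdot\|^2$ satisfies
\[
J(x)\le\|x\|^2,\qquad J(b)\ge\|x\|^2+2\ip x{b-x}+\tfrac12\|b-x\|_K^2\qquad\forall\,x\in X\quad\forall\,b\in\R^d .
\]
Let $b_0(u)$ minimize $J(b)-2\ip ub$. Lemma \ref{lem:strong} with $Q=\frac1{10}\|T\cdot\|^2$ shows that $Tb_0$ is $10$-Lipschitz. Comparing the values at $b=b_0(u)$ and at $x$ gives
\[
\tfrac12\|b-x\|_K^2\le2\ip{u-x}{b-x}\le2\|u-x\|_*\|b-x\|_K.\qedhere
\]
\end{proof}

\subsection{The displacement}

We look for a substitute for $u'$ among multiples of vectors $\Pi\lambda$ with $\lambda\in\V$. The form $\|\Pi\lambda\|^2$ may be degenerate. We therefore add a penalty, comparable to $N(\lambda)^2$, that makes it strongly convex.

\begin{lemma}\label{lem:Phi}
There is $\Phi\colon\V\to[0,\infty)$ such that, for $\lambda,w\in\V$ and $t>0$:
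\begin{enumerate}
\item[(a)] $\Phi(t\lambda)=t^2\Phi(\lambda)$ and $\frac12N(\lambda)^2\le\Phi(\lambda)\le N(\lambda)^2$;
\item[(b)] $\Phi(\lambda+w)\le\Phi(\lambda)+3N(\lambda)N(w)+N(w)^2$;
\item[(c)] the function $\Phi(\lambda)+\|\Pi\lambda\|^2-\frac18\|\lambda\|^2$ is convex.
\end{enumerate}
\end{lemma}

\begin{proof}
For a finitely supported random vector $\Lambda$ in $\V$, write $\Var\Lambda=\E\|\Lambda-\E\Lambda\|^2$ and
\[
I(\Lambda)=\E N(\Lambda)^2+\Var(\Pi\Lambda)-\tfrac18\Var\Lambda .
\]
Define $\Phi(\lambda)=\inf\{I(\Lambda):\E\Lambda=\lambda\}$. If $\Lambda'$ is an independent copy of $\Lambda$, then by \eqref{eq:hull}
\[
\Var\Lambda=\tfrac12\E\|\Lambda-\Lambda'\|^2\le\E\|\Pi(\Lambda-\Lambda')\|^2+\E N(\Lambda-\Lambda')^2\le2\Var(\Pi\Lambda)+4\E N(\Lambda)^2 .
\]
So $I(\Lambda)\ge\frac12\E N(\Lambda)^2\ge\frac12N(\E\Lambda)^2$. A constant $\Lambda$ gives the upper bound in (a), and homogeneity is clear.

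Along a minimizing sequence for $\Phi(\lambda)$ we have $\limsup\E N(\Lambda)^2\le2N(\lambda)^2$. Translation does not change variances, so $I(\Lambda+w)\le I(\Lambda)+2N(w)\E N(\Lambda)+N(w)^2$. This proves (b).

The function in (c) is the infimum of $\E\big[N(\Lambda)^2+\|\Pi\Lambda\|^2-\frac18\|\Lambda\|^2\big]$ subject to $\E\Lambda=\lambda$. It is convex, as one sees by mixing distributions.
\end{proof}

Fix $R\ge1$. For $u\in\R^d$ and $\theta\in[\frac13,\frac12]$, consider the problem
\begin{equation}\label{eq:P}
W_\theta(u)=\max_{\lambda\in\V}\Big\{2\ip u\lambda-\theta^{-1}\|\Pi\lambda\|^2-\Phi(\lambda)-2(R+2)N(\lambda)\Big\}.
\end{equation}
Since $\theta^{-1}\ge2$, Lemma \ref{lem:Phi}(c) allows us to apply Lemma \ref{lem:strong} with $Q(\lambda)=\frac18\|\lambda\|^2+\|\Pi\lambda\|^2$. Let $\lambda_\theta(u)$ be the unique maximizer, and put
\[
z_\theta(u)=\theta^{-1}\Pi\lambda_\theta(u),\qquad M(u)=\E_\theta\|z_\theta(u)\|^2,
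\]
where $\E_\theta$ is the average over $\theta\in[\frac13,\frac12]$. The purpose of this average is that $M$ has one more derivative than we can guarantee for $z_\theta$. That derivative will control the square root.

\begin{lemma}\label{lem:z}
\begin{enumerate}
\item[(a)] Each $z_\theta$ is $5$-Lipschitz, and $\nabla M$ exists and is $192$-Lipschitz on $\R^d$.
\item[(b)] If $\|p\|\le R+1$ and $\|y\|_*\le\delta$, then $z=z_\theta(p+y)$ satisfies
\[
\|z\|\le\|p\|,\qquad|\ip z{\Pi w}-\ip pw|\le(2R+5)N(w)\quad\forall\,w\in\V .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\mu=\lambda_\theta(u)-\lambda_\theta(u')$. Lemma \ref{lem:strong} gives $\frac18\|\mu\|^2+\|\Pi\mu\|^2\le\|u-u'\|\|\mu\|$. Hence $\|\mu\|\le8\|u-u'\|$ and $\|\Pi\mu\|^2\le2\|u-u'\|^2$. Thus $z_\theta$ has Lipschitz constant at most $3\sqrt2<5$.

The maximizer in \eqref{eq:P} is unique and, by Lemma \ref{lem:Phi}(a), locally bounded. It is therefore continuous in $(\theta,u)$. Danskin's envelope theorem gives $\nabla W_\theta=2\lambda_\theta$ and $\partial_\theta W_\theta=\|z_\theta\|^2$. Integrating in $\theta$, we get $M=6(W_{1/2}-W_{1/3})$. So $\nabla M=12(\lambda_{1/2}-\lambda_{1/3})$, which is $192$-Lipschitz.

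(b) Let $u=p+y$ and $\lambda=\lambda_\theta(u)$. Differentiating the objective along $t\lambda$ at $t=1$, and then using \eqref{eq:hull} and $\ip y\lambda\le N(\lambda)$, we find
\[
\theta\|z\|^2+\Phi(\lambda)+(R+2)N(\lambda)=\ip u\lambda\le\theta\|p\|\|z\|+(\|p\|+1)N(\lambda).
\]
Therefore $\theta\|z\|^2+\frac12N(\lambda)^2\le\theta\|p\|\|z\|$. This gives $\|z\|\le\|p\|$ and $N(\lambda)\le\|p\|/2$. Next compare the objective at $\lambda$ and at $\lambda\pm tw$, use Lemma \ref{lem:Phi}(b), and let $t\downarrow0$. We obtain
\[
|\ip uw-\ip z{\Pi w}|\le\big(\tfrac32N(\lambda)+R+2\big)N(w)\le(2R+4)N(w).
\]
Finally, $|\ip yw|\le N(w)$.
\end{proof}

\section{Upper bound (proof of Theorem \ref{thm:upper})}\label{sec:upper}

Write $r(u)=\dist(u,X)$ and $\omega=\omega(S_X)=\E\|\xi\|_*$, and set
\[
\sigma=\frac\delta{2\omega}.
\]
Since $S_X$ contains a pair of antipodal points, $\omega\ge\sqrt{2/\pi}$, and so $\sigma\le\delta$. The noise $\sigma\xi$ may have a very large Euclidean norm, but it is small in $\|\cdot\|_*$. Lemmas \ref{lem:b0} and \ref{lem:z} tolerate perturbations of exactly this kind, which is why $d$ will not appear in our estimates.

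On complex spaces, $\|\cdot\|$ is the Hermitian norm and $\ip\cdot\cdot$ is the \emph{bilinear} extension of the inner product. The letters $C,c$ denote positive constants that may change from line to line. They are universal, except that in Subsection \ref{ss:model} they may depend on $R$.

\subsection{Gaussian smoothing}

For a measurable function $H$ of polynomial growth, with scalar, vector or matrix values, let $PH(u)=\E H(u+\sigma\xi)$.

\begin{lemma}\label{lem:gauss}
\begin{enumerate}
\item[(a)] One can write $\sigma\xi=y+y'$ with $\|y\|_*\le\delta$ always and $\E\|y'\|^2\le2\sigma^2$.
\item[(b)] The function $PH$ extends to an entire function on $\C^d$, and for $u\in\R^d$ and $\zeta\in\C^d$ with $\|\zeta\|\le\sigma$,
\[
\|PH(u+\zeta)\|\le2\big(\E\|H(u+\sigma\xi)\|^2\big)^{1/2}.
\]
If $H$ is locally Lipschitz and $DH$ has polynomial growth, then $D(PH)=P(DH)$ on $\C^d$.
\end{enumerate}
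\end{lemma}

\begin{proof}
(a) By Markov's inequality, the closed convex set $B=\{\|\cdot\|_*\le2\omega\}$ has Gaussian measure at least $\frac12$. So $\varrho=\dist(\xi,B)$ satisfies $(\E\varrho)^2\le\frac12\E\varrho^2$. The Gaussian Poincar\'e inequality gives $\Var\varrho\le1$, whence $\E\varrho^2\le2$. Let $y$ be $\sigma$ times the projection of $\xi$ onto $B$.

(b) The extension is
\[
PH(u+\zeta)=\E\Big[H(u+\sigma\xi)\exp\Big(\frac{\ip\xi\zeta}\sigma-\frac{\ip\zeta\zeta}{2\sigma^2}\Big)\Big].
\]
The exponential factor has $L^2$ norm $e^{\|\zeta\|^2/2\sigma^2}\le2$, so Cauchy--Schwarz gives the bound. The identity for derivatives holds on $\R^d$, and hence on $\C^d$.
\end{proof}

\subsection{An analytic model map}\label{ss:model}

We first treat displacements of bounded length from a fixed base point.

\begin{proposition}\label{prop:model}
For every $R\ge1$ there are constants $C_0,C,c_1>0$, depending only on $R$, and a holomorphic map $G=(g,h)$ from
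\[
U=\{p+\zeta:\ p\in\R^d,\ \|p\|\le R,\ \zeta\in\C^d,\ \|\zeta\|<c_1\sigma\}
\]
to $\C^m\times\C$ with $\|G\|,\|DG\|\le C$ on $U$. For real $p$ with $\|p\|\le R$, the vector $G(p)$ is real and
\begin{equation}\label{eq:model}
\|G(p)\|^2=\|p\|^2+C_0\delta,\qquad|\ip{g(p)}{\Pi w}-\ip pw|\le CN(w)\quad\forall\,w\in\V .
\end{equation}
\end{proposition}

\begin{proof}
Let $g=P(\E_\theta z_\theta)$. This function is entire. By Lemmas \ref{lem:z}(a) and \ref{lem:gauss}(b), $\|Dg\|\le10$ within distance $\sigma$ of $\R^d$.

Let $p$ be real with $\|p\|\le R+1$, and decompose $\sigma\xi$ as in Lemma \ref{lem:gauss}(a). Then $z_\theta(p+\sigma\xi)$ differs from $z_\theta(p+y)$ by a vector of $L^2$ norm at most $5\sqrt2\sigma\le8\delta$. Lemma \ref{lem:z}(b) and \eqref{eq:hull} give
\[
PM(p)\le(\|p\|+8\delta)^2,\qquad|\ip{g(p)}{\Pi w}-\ip pw|\le(2R+5)N(w)+8\delta\|\Pi w\|\le CN(w).
\]
Put $C_0=16R+81$ and define the entire functions
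\[
q_1(p)=\ip pp+C_0\delta-PM(p),\qquad q_2(p)=PM(p)-\ip{g(p)}{g(p)},\qquad q=q_1+q_2 .
\]
For real $p$ with $\|p\|\le R+1$ we have
\[
\delta\le q_1(p)\le C,\qquad q_2(p)=\E\,\E_\theta\|z_\theta(p+\sigma\xi)-g(p)\|^2\ge0 .
\]
We will take $h=\sqrt q$, so that \eqref{eq:model} holds. To control $h$, we claim that
\begin{equation}\label{eq:gradq}
\|\nabla q(p+\zeta)\|\le C\sqrt{q(p)}\qquad\text{for real }p\text{ with }\|p\|\le R\text{ and }\|\zeta\|\le\sigma .
\end{equation}

Consider $q_1$ first. By Lemmas \ref{lem:z}(a) and \ref{lem:gauss}(b), $\|D^2q_1\|\le C$ within distance $\sigma$ of $\R^d$. Moving from $p$ a distance $t\in(0,1]$ against the gradient, we get
\[
0\le q_1(p)-t\|\nabla q_1(p)\|+Ct^2 .
\]
The choice $t=\min\{1,\sqrt{q_1(p)}\}$ gives Glaeser's inequality $\|\nabla q_1(p)\|\le C\sqrt{q_1(p)}$. Consequently $\|\nabla q_1(p+\zeta)\|\le C\sqrt{q_1(p)}+C\sigma$.

For $q_2$, fix $g_0=g(p)$ and let $M_0(u)=\E_\theta\|z_\theta(u)-g_0\|^2$. Expanding the squares shows that
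\[
q_2=PM_0-\ip{g-g_0}{g-g_0}\qquad\text{on }\C^d .
\]
The function $\sqrt{M_0}$ is $5$-Lipschitz, so $\|\nabla M_0\|\le10\sqrt{M_0}$ almost everywhere. Since $PM_0(p)=q_2(p)$, Lemma \ref{lem:gauss}(b) gives $\|\nabla PM_0(p+\zeta)\|\le20\sqrt{q_2(p)}$. The gradient of $\ip{g-g_0}{g-g_0}$ at $p+\zeta$ has norm at most $200\sigma$. As $\sigma\le\delta\le\sqrt{q(p)}$, these estimates prove \eqref{eq:gradq}.

By \eqref{eq:gradq} and $\sigma\le\sqrt{q(p)}$, if $c_1\in(0,1)$ is small enough then $|q(p+\zeta)-q(p)|\le q(p)/2$ for $\|\zeta\|<c_1\sigma$. Thus $\operatorname{Re}q>0$ on $U$, and the principal square root $h$ is holomorphic there. By \eqref{eq:gradq} again, $\|\nabla h\|=\|\nabla q\|/(2|q|^{1/2})\le C$. The bound on $\|G\|$ follows from \eqref{eq:model} and the bound on $\|DG\|$.
\end{proof}

\subsection{An analytic base point and scale}

Near a point $u$, the map $b_0$ should be smoothed with noise of standard deviation about $\sigma r(u)$. To do this analytically, we average over all scales with weights that select the correct one. Let
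\[
\Omega=\{u+iv:\ u,v\in\R^d,\ \|v\|<\sigma r(u)/2\}.
\]

\begin{proposition}\label{prop:base}
There are universal constants $\delta_0,C>0$ such that, if $\delta\le\delta_0$, there are holomorphic maps $b\colon\Omega\to\C^d$ and $\rho\colon\Omega\to\C$ with the following properties.
\begin{enumerate}
\item[(a)] On $\Omega$ we have $r(u)/C\le|\rho(u+iv)|\le Cr(u)$ and $\|Db\|,\|\Pi Db\|,\|D\rho\|\le C$.
\item[(b)] If $u\in\R^d\setminus X$ and $x_0\in X$ is nearest to $u$, then $\rho(u)>0$, $b(u)$ is real, and $\|b(u)-x_0\|_K\le Cr(u)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Assume $\delta\le\frac1{10}$. For $s>0$ and $H$ measurable of polynomial growth, put
\[
\chi_s=\exp\Big(\sigma^2\|\xi\|^2-\frac{r(u+\sigma s\xi)^2}{s^2}\Big),\qquad\Q_sH(u)=\E\big[H(u+\sigma s\xi)\,\chi_s\big].
\]
With $\beta=\frac1{2\sigma^2}-1>0$, this reads
\[
\Q_sH(u)=(2\pi\sigma^2s^2)^{-d/2}\int_{\R^d}H(u')\,e^{-r(u')^2/s^2}\,e^{-\beta\ip{u'-u}{u'-u}/s^2}\,du' .
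\]
So $\Q_sH$ is a Gaussian convolution. It extends to an entire function, and
\begin{equation}\label{eq:shift}
\|\Q_sH(u+iv)\|\le e^{\|v\|^2/(2\sigma^2s^2)}\,\Q_s(\|H\|)(u).
\end{equation}
If $H$ is locally Lipschitz with derivative of polynomial growth, and $a$ is a real unit vector, then
\begin{equation}\label{eq:diff}
\partial_a\Q_sH=\Q_s\big(\partial_aH-s^{-2}H\,\partial_a(r^2)\big).
\end{equation}
We will show that the following definitions make sense on $\Omega$ and have the required properties:
\[
Z=\int_0^\infty\Q_s1\,\frac{ds}{s^3},\qquad\rho=Z^{-1/2},\qquad b=\frac1Z\int_0^\infty\Q_sb_0\,\frac{ds}{s^3}.
\]

\emph{Step 1: estimates at one scale.} Fix $u\notin X$, a nearest point $x_0$, and a real unit vector $a$. Write $r_0=r(u)$, $y=\sigma s\xi$, and
\[
\kappa=\sigma\max\big\{\|\xi\|_*,\ |\ip\xi a|,\ |\ip\xi{u-x_0}|/r_0\big\}.
\]
This is a $\delta$-Lipschitz function of $\xi$ with mean at most $\sigma(\omega+2)\le3\delta$. By Gaussian concentration, $\mathbb P(\kappa>3\delta+t)\le e^{-50t^2}$ for $t>0$. Therefore
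\begin{equation}\label{eq:kappa}
\E\big[(1+\kappa)^2e^{18\kappa^2}\big]\le C .
\end{equation}
Let $x\in X$ be nearest to $u+y$, and let $t=\|u-x\|\ge r_0$. Since $\|x-x_0\|_K\le2t$, we have $|\ip y{x-x_0}|\le2\kappa st$. Also $|\ip y{u-x_0}|\le\kappa st$. Hence
\[
r(u+y)^2-\|y\|^2=t^2+2\ip y{u-x}\ge t^2-6\kappa st\ge\tfrac12r_0^2-18\kappa^2s^2 .
\]
On the other hand, $r(u+y)^2-\|y\|^2\le r_0^2+2\ip y{u-x_0}$. Using Jensen's inequality for the second bound, we conclude that
\begin{equation}\label{eq:chi}
\chi_s\le e^{-r_0^2/2s^2+18\kappa^2},\qquad\E\chi_s\ge e^{-r_0^2/s^2}.
\end{equation}
The inequality $\|u+y-x\|\le\|u+y-x_0\|$ gives $t^2\le r_0^2+2\ip y{x-x_0}\le r_0t+4\kappa st$, so $t\le r_0+4\kappa s$. Almost surely $r^2$ is differentiable at $u+y$, with gradient $2(u+y-x)$. This and Lemma \ref{lem:b0} give
\begin{equation}\label{eq:pointwise}
|\partial_a(r^2)(u+y)|\le2r_0+10\kappa s,\qquad\|b_0(u+y)-x_0\|_K\le4(r_0+\kappa s).
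\end{equation}
Combining \eqref{eq:shift}, \eqref{eq:kappa} and \eqref{eq:chi}, we obtain for $u+iv\in\Omega$ and any constant $B$:
\begin{equation}\label{eq:master}
\|H(u+y)\|\le B(1+\kappa)^2\ \text{ a.s.}\quad\Longrightarrow\quad\|\Q_sH(u+iv)\|\le CB\,e^{-r_0^2/4s^2}.
\end{equation}

\emph{Step 2: integration over scales.} Let $H_0=T(b_0-x_0)$ and $Y=\int_0^\infty\Q_sH_0\,s^{-3}ds$. Then $\|\partial_aH_0\|\le10$ almost everywhere, and $\|H_0(u+y)\|\le12(r_0+\kappa s)$ by \eqref{eq:pointwise}. Apply \eqref{eq:master} to $1$, to $H_0$, and to the corresponding functions in \eqref{eq:diff}. At $u+iv\in\Omega$ we get
\begin{align*}
|Z|&\le C\int_0^\infty e^{-r_0^2/4s^2}\frac{ds}{s^3}\le\frac C{r_0^2},&
|\partial_aZ|&\le C\int_0^\infty\frac{r_0+s}{s^2}\,e^{-r_0^2/4s^2}\frac{ds}{s^3}\le\frac C{r_0^3},\\
\|Y\|&\le C\int_0^\infty(r_0+s)\,e^{-r_0^2/4s^2}\frac{ds}{s^3}\le\frac C{r_0},&
\|\partial_aY\|&\le C\int_0^\infty\frac{(r_0+s)^2}{s^2}\,e^{-r_0^2/4s^2}\frac{ds}{s^3}\le\frac C{r_0^2}.
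\end{align*}
As $u$ varies off $X$, the quantities $r_0$, $1/r_0$ and $\|x_0\|$ are locally bounded. So the integrals of $\Q_s1$ and $\Q_sb_0$ converge locally uniformly on $\Omega$. They are holomorphic, and differentiation under the integral sign is justified. By complex linearity, bounds in all real directions $a$ bound the full derivative up to a factor $2$.

By \eqref{eq:chi}, $Z(u)\ge\int_0^\infty e^{-r_0^2/s^2}s^{-3}ds=1/(2r_0^2)$. Moreover,
\[
|Z(u+iv)-Z(u)|\le C\|v\|/r_0^3\le C\delta/r_0^2 .
\]
For small $\delta_0$ it follows that $\operatorname{Re}Z(u+iv)\ge1/(4r_0^2)$. Thus $\rho$, defined with the principal branch, and $b$ are holomorphic on $\Omega$. Since $\rho=Z^{-1/2}$ and $Tb=Tx_0+Y/Z$, the four bounds above give (a). Finally, \eqref{eq:kappa}--\eqref{eq:pointwise} give
\[
\|b(u)-x_0\|_K\le\frac1{Z(u)}\int_0^\infty\E\big[4(r_0+\kappa s)\chi_s\big]\frac{ds}{s^3}\le Cr_0,
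\]
which proves (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Take $\delta=c_0\eps$, where the universal constant $c_0\le\delta_0$ is fixed below. By Lemma \ref{lem:Pi}, $m\le C\eps^{-2}\omega^2$. Let $b,\rho$ be given by Proposition \ref{prop:base}, and define
\[
p(\zeta)=\frac{\zeta-b(\zeta)}{\rho(\zeta)},\qquad\zeta=u+iv\in\Omega .
\]
That proposition gives $\|\zeta-b(\zeta)\|\le Cr(u)$. Hence $\|p(\zeta)\|\le R$ for a universal $R\ge1$, and $\|Dp(\zeta)\|\le C/r(u)$. Let $G=(g,h)$ be given by Proposition \ref{prop:model} for this $R$, and set
\[
f(u)=\begin{cases}(\Pi b(u),0)+\rho(u)\,G(p(u))&\text{if }u\notin X,\\(\Pi u,0)&\text{if }u\in X.\end{cases}
\]

\emph{The terminal condition.} For $u\in X$, \eqref{eq:terminal} follows from \eqref{eq:hull}. Let $u\notin X$ have nearest point $x_0$, and let $x\in X$. Put $t=\|u-x\|\ge r(u)$ and $w=x-b(u)$, and abbreviate $\rho=\rho(u)$, $p=p(u)$. Then $\rho\le Ct$ and $\|w\|_K\le\|x-x_0\|+Cr(u)\le Ct$. Since $f(u)-f(x)=\rho G(p)-(\Pi w,0)$ and $u-x=\rho p-w$, we have
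\[
\|f(u)-f(x)\|^2-t^2=C_0\delta\rho^2-2\rho\big(\ip{g(p)}{\Pi w}-\ip pw\big)+\big(\|\Pi w\|^2-\|w\|^2\big).
\]
By \eqref{eq:model} and \eqref{eq:hull}, each of the three terms is at most $C\delta t^2$ in absolute value. Thus $\big|\|f(u)-f(x)\|-t\big|\le C\delta t$, and \eqref{eq:terminal} holds when $c_0$ is small enough.

\emph{Proof of (iii).} We have $\|p(u+iv)-p(u)\|\le C\|v\|/r(u)$ on $\Omega$. So, for a universal $c_2\le\frac12$, the map $p$ sends $\Omega'=\{u+iv:\|v\|<c_2\sigma r(u)\}$ into the domain $U$ of $G$. The formula for $f$ is then holomorphic on $\Omega'$, and
\[
\|Df\|\le\|\Pi Db\|+\|D\rho\|\,\|G(p)\|+|\rho|\,\|DG(p)\|\,\|Dp\|\le C .
\]
Since $\sigma=c_0\eps/(2\omega)$, this is (iii).

\emph{Proof of (ii).} For $u\notin X$, the complex ball with center $u$ and radius $\varrho=c_2\sigma r(u)/2$ lies in $\Omega'$. Given $k\ge2$ and unit vectors $a_1,\dots,a_{k-1}$, apply Cauchy's estimate to $Df(u+\sum_j\zeta_ja_j)$ on the polydisc $|\zeta_j|<\varrho/(k-1)$. This yields $\|D^kf(u)\|\le C\big((k-1)/\varrho\big)^{k-1}$.

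\emph{Proof of (i).} If the segment $[u,u']$ misses $X$, integrate the bound $\|Df\|\le C$ along it. If it contains some $x\in X$, then by \eqref{eq:terminal}
\[
\|f(u)-f(u')\|\le(1+\eps)\big(\|u-x\|+\|x-u'\|\big)=(1+\eps)\|u-u'\| .
\]
This completes the proof. \qed

\section{Lower bound (proof of Theorem \ref{thm:lower})}\label{sec:lower}

We consider random sparse sign vectors $u$. The terminal condition forces $f$ to respond to the signs of the nonzero coordinates of $u$. But $Df$ has low rank, so it nearly annihilates a typical coordinate direction. The derivative must therefore change by a constant amount while a single coordinate is being switched on.

\subsection{The terminal set}

Let $\nu=\lfloor1/(16\eps^2)\rfloor\ge16$. Let $\ell\ge1$ and $\Gamma\ge2$ be integers, and put $s=\nu\ell$ and $d=\Gamma s$. Index the standard basis of $\R^d$ as $e_{j,i}$, with $1\le j\le s$ and $1\le i\le\Gamma$. Partition $\{1,\dots,s\}$ into $\nu$ blocks of size $\ell$. For $\eta\in\{\pm1\}^s$, $\iota\in\{1,\dots,\Gamma\}^s$ and a block $B$, define the unit vectors
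\[
u(\eta,\iota)=\frac1{\sqrt s}\sum_{j=1}^s\eta_je_{j,\iota_j},\qquad x_B(\eta,\iota)=\frac1{\sqrt\ell}\sum_{j\in B}\eta_je_{j,\iota_j}.
\]
Let $X$ consist of all the $x_B(\eta,\iota)$, and let $\mathcal U$ consist of all the $u(\eta,\iota)$. Then $|X|=\nu(2\Gamma)^\ell$. Every $u\in\mathcal U$ has $\dist(u,X)^2=2-2\nu^{-1/2}\ge\frac32$, so the closed unit ball around $u$ stays at distance at least $\frac15$ from $X$.

\begin{lemma}\label{lem:osc}
Let $f\colon\R^d\to\R^m$ be an $L$-Lipschitz terminal embedding of $X$ with distortion $\eps$ that is $C^1$ off $X$. If $d\ge32mL^2$, there are $u\in\mathcal U$ and $u'\in\R^d$ with $\|u-u'\|\le2/\sqrt s$ and $\|Df(u)-Df(u')\|\ge\frac16$.
\end{lemma}

\begin{proof}
Choose $\eta$ and $\iota$ uniformly and independently, and let $u=u(\eta,\iota)$. Write $u^j$ for the result of changing the sign of $\eta_j$, and $u^B$ for the result of changing all the signs in the block $B$.

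The distances from $x_B(\eta,\iota)$ to $u$ and to $u^B$ are $\alpha_-$ and $\alpha_+$ respectively, where $\alpha_\pm=(2\pm2\nu^{-1/2})^{1/2}$. We have $\alpha_++\alpha_-\le2\sqrt2$, and hence $\alpha_+-\alpha_-\ge\sqrt{2/\nu}$. Since $\eps\le1/(4\sqrt\nu)$, the terminal condition gives
\[
\|f(u)-f(u^B)\|\ge(1-\eps)\alpha_+-(1+\eps)\alpha_-\ge\sqrt{2/\nu}-2\sqrt2\,\eps\ge(2\nu)^{-1/2}.
\]
Enflo's inequality states that every $F\colon\{\pm1\}^B\to\R^m$ satisfies
\[
\E\|F(\eta)-F(-\eta)\|^2\le\sum_{j\in B}\E\|F(\eta)-F(\eta^j)\|^2,
\]
where $\eta^j$ is $\eta$ with its $j$-th sign changed. (In terms of Walsh coefficients, the two sides are $4\sum_{|S|\text{ odd}}\|\hat F(S)\|^2$ and $4\sum_S|S|\,\|\hat F(S)\|^2$.) Apply it in each block, conditionally on the other variables, and sum over the $\nu$ blocks. We obtain
\begin{equation}\label{eq:influence}
\sum_{j=1}^s\E\|f(u)-f(u^j)\|^2\ge\frac12 .
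\end{equation}

Let $\gamma$ be the maximum of $\|Df(w)-Df(w')\|$ over $w\in\mathcal U$ and $\|w-w'\|\le2/\sqrt s$. Let $\hat u_j\in\mathcal U$ be obtained from $u$ by replacing $\iota_j$ with an independent copy. The segment $[u,u^j]$ has length $2/\sqrt s$, is parallel to $e_{j,\iota_j}$, and lies within distance $2/\sqrt s$ of $\hat u_j$. Therefore
\[
\|f(u)-f(u^j)\|\le\frac2{\sqrt s}\big(\|Df(\hat u_j)e_{j,\iota_j}\|+\gamma\big).
\]
The vector $\hat u_j$ is distributed as $u$ and is independent of $\iota_j$. Since $Df(u)$ has rank at most $m$ and operator norm at most $L$, it follows that
\[
\sum_{j=1}^s\E\|Df(\hat u_j)e_{j,\iota_j}\|^2=\frac1\Gamma\,\E\sum_{j,i}\|Df(u)e_{j,i}\|^2\le\frac{mL^2}\Gamma .
\]
Substituting in \eqref{eq:influence} gives $\frac12\le8mL^2/d+8\gamma^2\le\frac14+8\gamma^2$. Thus $\gamma\ge1/\sqrt{32}>\frac16$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

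Let $\Gamma\ge2$ be the least integer with $\Gamma\ge2^{12}AL^2\log(2\Gamma)$. Then $\log(2\Gamma)\le C\log(2AL)$. For $n\ge(2\Gamma)^2$, take $\ell=\lfloor\log n/(2\log(2\Gamma))\rfloor$. Since $\eps\ge n^{-1/4}$, both $\nu$ and $(2\Gamma)^\ell$ are at most $\sqrt n$, so $|X|\le n$. Moreover,
\begin{equation}\label{eq:s}
s=\nu\ell\ge\frac{\eps^{-2}\log n}{128\log(2\Gamma)},\qquad d=\Gamma s\ge32AL^2\eps^{-2}\log n\ge32mL^2 .
\end{equation}
Part (i) now follows from Lemma \ref{lem:osc}.

For (ii), let $u,u'$ be the points from Lemma \ref{lem:osc}, and let $a=(u'-u)/\|u'-u\|$. Choose unit vectors $a_1,a_2$ such that $\psi(t)=\ip{Df(u+ta)a_1}{a_2}$ changes by at least $\frac16$ between $t=0$ and $t=\|u'-u\|$. Then $|\psi|\le L$ on $[0,1]$, and $|\psi'|\ge\sqrt s/12$ somewhere in $[0,2/\sqrt s]$.

Taylor's theorem and the equivalence of norms on polynomials of degree at most $k-2$ give a constant $C_k\ge1$ such that, for $0<t_0\le1$,
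\[
\max_{[0,t_0]}|\psi'|\le C_k\Big(t_0^{-1}\max_{[0,t_0]}|\psi|+t_0^{k-2}\max_{[0,t_0]}|\psi^{(k-1)}|\Big).
\]
Take $t_0=24C_kL/\sqrt s$. This exceeds $2/\sqrt s$, and by \eqref{eq:s} it is at most $1$ when $n$ is large enough. We obtain
\[
\max_{t\in[0,t_0]}\|D^kf(u+ta)\|\ge\max_{[0,t_0]}|\psi^{(k-1)}|\ge\frac{\sqrt s}{24C_kt_0^{k-2}}=\frac{s^{(k-1)/2}}{(24C_k)^{k-1}L^{k-2}} .
\]
The points $u+ta$ are at distance at least $\frac15$ from $X$, so (ii) follows from \eqref{eq:s}. \qed

\end{document}
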